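# Freezing of the simulated Bayesian estimator for the Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohatsu-Higa, Vayatis and Yasuda estimate the drift of an Ornstein-Uhlenbeck process from $N$ observations, replacing the transition density in Bayes' formula by a Gaussian kernel estimate based on $n$ Euler paths. Their tuning makes the bandwidth $h$ no wider than the posterior itself. We find the limit of this posterior when $h$ is of order $N^{-\alpha_2}$ with $\alpha_2>1/2$, the number of Euler steps is much larger than $\sqrt N$, and $n$ grows at most polynomially. There is an explicit critical number $n_c$, of order $N/(h\sqrt{\ln N})$. Suppose that $n/n_c\to\lambda\in(0,\infty]$. For $\lambda\ge1$, the rescaled posterior converges weakly to the usual Gaussian law. For $\lambda<1$, it converges in law to a purely atomic random measure, a Pitman-Yor process of index $\sqrt\lambda$, and the asymptotic efficiency of the posterior mean is exactly $\sqrt\lambda$. Raising the simulated likelihood to a power $\beta\le\sqrt\lambda$ restores the efficiency of the mean.

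## 1 Introduction

When the transition density of a Markov model is unavailable, one can simulate transitions, smooth them with a kernel and insert the result in Bayes' formula. Three quantities must then be tuned to the number $N$ of data: the number $m$ of Euler steps, the number $n$ of simulations and the bandwidth $h$.

Kohatsu-Higa et al. [13] gave sufficient tuning conditions for this method, and in [12] they examined them for the Ornstein-Uhlenbeck process (OU process)
$$dX_t=-\theta X_t\,dt+dW_t .$$
Theorem 3 of [12] takes $h=C_2N^{-\alpha_2}$ with $\alpha_2\ge1/2$, and $n=C_1N^{\alpha_1}$ with $\alpha_1$ larger than $8\alpha_2+1$. For the maximizer of a trimmed simulated likelihood, Fermanian and Salanié [7] and Kristensen and Shin [15] gave sufficient conditions for efficiency, and Kristensen and Salanié [14] expanded the error. Lie et al. [16] and Frazier et al. [8] bound the error of a posterior in terms of the error of its likelihood. These results concern the situation in which the approximation is a small perturbation.

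The choice $\alpha_2>1/2$ raises a different question. The simulation error in the log-likelihood decorrelates when $\theta$ moves by about $h$, while the posterior has width $N^{-1/2}$. The posterior therefore integrates over about $N^{\alpha_2-1/2}$ nearly independent errors. *How large an error can this integration absorb, and what does the posterior become when the error is larger?*

We answer this for the estimator of [12], without trimming and with the same simulated paths used for all observations and parameter values. We assume that $\alpha_2>1/2$, $m/\sqrt N\to\infty$, and $n$ is at most polynomial in $N$. Let $\sigma^2$ be the variance of one transition and put
$$n_c=\sqrt{\frac2\pi}\;\frac{\sigma}{2\alpha_2-1}\;\frac{N}{h\sqrt{\ln N}} .\tag{1}$$
When $n\sim\lambda n_c$ with $0<\lambda<\infty$, the error in the log-likelihood acts as a Gaussian field of diverging variance $(2\alpha_2-1)\lambda^{-1}\ln N$. For $\lambda\ge1$, the posterior absorbs it completely in the weak limit. For $\lambda<1$, the posterior condenses on random atoms and its mean has efficiency $\sqrt\lambda$. To our knowledge, neither this limit nor the critical constant has been obtained for a kernel simulated likelihood.

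The mechanism is the freezing transition of Derrida's random energy model [6]. Its Poisson-Dirichlet weights and stable limits are studied in [19] and [3], and for correlated Gaussian fields in [1]. Merhav [17] related that model to threshold effects in delay estimation, and Biroli and Mézard [4] related it to the value of a kernel estimate in high dimension. The influence of the tails on kernel likelihoods goes back to Hall [11]. Our proof uses Lindeberg's replacement method in the manner of Chatterjee [5], and a Gaussian integration by parts of the type introduced by Ghirlanda and Guerra [10].

Section 2 contains the framework, the theorem and its consequences for tuning. Section 3 contains the proof. Two general lemmas are proved in Section 4.

## 2 Framework and General Theorem

### 2.1 Framework

Fix $\Delta>0$, an interval $\Theta=[\theta^l,\theta^u]\subset(0,\infty)$ and an interior point $\theta_0$. We write $\varphi(x;v)$ for the centered normal density with variance $v$.

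**(i). (Observation process)** $Y_0,\dots,Y_N$ are observations, at time step $\Delta$, of the stationary OU process with parameter $\theta_0$. The invariant density is $\mu_\theta$, and the transition density is
$$p_\theta(y,z)=\varphi(z-a(\theta)y;\sigma^2(\theta)),\qquad a(\theta)=e^{-\theta\Delta},\qquad \sigma^2(\theta)=\int_0^\Delta e^{-2\theta t}dt .$$
The symbols $a,\sigma,\dot a,\dot\sigma$ denote values and derivatives at $\theta_0$. Note that $\dot\sigma<0$. The Fisher information is $I=\dot a^2/(1-a^2)+2\dot\sigma^2/\sigma^2$.

**(ii). (Approximating process)** The Euler-Maruyama scheme started at $y$ ends at $a_m(\theta)y+X(\theta)$, where
$$a_m(\theta)=\Big(1-\frac{\theta\Delta}m\Big)^m,\qquad X(\theta)=\sum_{j=0}^{m-1}\Big(1-\frac{\theta\Delta}m\Big)^{m-1-j}\Delta_jW .$$
We call the random function $X(\cdot)$ a *path*. Let $X_1,\dots,X_n$ be independent paths, independent of the data.

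**(iii). (Approximated transition density)** With $K_h(x)=\varphi(x;h^2)$, set
$$\hat p_\theta(y,z)=\frac1n\sum_{k=1}^nK_h\big(a_m(\theta)y+X_k(\theta)-z\big),\qquad \bar p_\theta(y,z)=E\,\hat p_\theta(y,z).$$

**(iv). (Posterior)** For a prior density $\pi(\theta)$ and a fixed $\beta>0$, set
$$\hat\Pi_{N,\beta}(d\theta)\propto\Big(\mu_\theta(Y_0)\prod_{i=1}^N\hat p_\theta(Y_{i-1},Y_i)\Big)^\beta\pi(\theta)\,d\theta,\qquad \hat E_{N,\beta}[f]=\int f\,d\hat\Pi_{N,\beta}.$$
The estimator of [12] is the case $\beta=1$. We denote the exact posterior expectation by $E_N[f]$ and the exact posterior mean by $\theta_N$.

**(v). (Limit measures)** For $0<s<1$, let $(\rho_k)$ be the points of a Poisson process on $(0,\infty)$ with intensity $x^{-1-s}dx$, divided by their sum. Let $(U_k)$ be i.i.d. $N(0,v)$ variables, independent of $(\rho_k)$. Then
$$P_{s,v}=\sum_k\rho_k\,\delta_{U_k}$$
is the Pitman-Yor process with parameters $(s,0)$ and base measure $N(0,v)$. It satisfies $E\sum_k\rho_k^2=1-s$ (see [18]). For $s=1$, set $P_{1,v}=N(0,v)$.

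### 2.2 General Theorem

**Assumption (A):**

**(1). (The prior distribution)** $\pi$ is continuous and positive on $\Theta$.

**(2). (Bandwidth)** $h=C_2N^{-\alpha_2}$, with $C_2>0$ and $\alpha_2>1/2$.

**(3). (Euler steps)** $m/\sqrt N\to\infty$.

**(4). (Simulations)** $n=O(N^C)$ for some $C$, and $n/n_c\to\lambda\in(0,\infty]$, with $n_c$ given by (1).

**Theorem 1.** *Under Assumption (A), set*
$$s=\min\{1,\sqrt\lambda/\beta\},\qquad P=P_{s,\,1/(s\beta)} .$$
*Let $Q_N$ be the distribution of $\sqrt{NI}(\theta-\theta_N)$ under $\hat\Pi_{N,\beta}$. Then*
$$\big(\sqrt{NI}(\theta_N-\theta_0),\,Q_N\big)\longrightarrow(Z,P)\quad\text{in law},$$
*where $Z$ is standard normal and independent of $P$, and probability measures carry the weak topology. The convergence holds jointly with $\int f\,dQ_N\to\int f\,dP$ for any finite family of continuous functions $f$ of polynomial growth.*

### 2.3 Parameter Tuning

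**Corollary 1.** *Under Assumption (A), let $f\in C^1(\Theta)$ with $f'(\theta_0)\ne0$.*

*(i). The variable $\sqrt{NI}\,(\hat E_{N,\beta}[f]-f(\theta_0))/f'(\theta_0)$ converges in law to a centered variable with variance*
$$1+\Big(\frac1{\sqrt\lambda}-\frac1\beta\Big)_+ .$$

*(ii). $\hat E_{N,\beta}[f]-E_N[f]=o_P(N^{-1/2})$ if and only if $\lambda\ge\beta^2$.*

*(iii). The variance of the limit measure $P$ has expectation $1/\beta$.*

*Proof.* Theorem 1 and a first-order expansion of $f$ show that the limit in (i) is $Z+\int u\,dP$. They also show that $\sqrt{NI}(\hat E_{N,\beta}[f]-E_N[f])$ converges to $f'(\theta_0)\int u\,dP$.

If $s=1$, this integral vanishes. If $s<1$, then given $(\rho_k)$ it is centered normal with variance $\sum_k\rho_k^2/(s\beta)$. Its total variance is thus $(1-s)/(s\beta)=\lambda^{-1/2}-\beta^{-1}$. Finally, $E\int u^2dP=1/(s\beta)$, and subtracting $(1-s)/(s\beta)$ gives (iii). □

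*Remark 1.* **(i).** For $\beta=1$ and $\lambda<1$, the limit variance of the estimator is $1/\sqrt\lambda$ times the efficient one. The limit posterior nevertheless reports, on average, the efficient variance. For $\lambda=1/4$, the posterior probability of $\{\theta\le\theta_N\}$ converges to the arcsine law, since it converges to $S/(S+S')$ with $S,S'$ independent positive $1/2$-stable variables.

**(ii).** For every $\lambda>0$, a power $\beta\le\sqrt\lambda$ gives an efficient posterior mean.

**(iii).** If $n=C_1N^{\alpha_1}$ with $\alpha_1\ge1+\alpha_2$, then $\lambda=\infty$. For $\alpha_2$ close to $1/2$, about $N^{3/2}$ simulations therefore give efficiency, whereas the tuning of [12] uses more than $N^5$.

**(iv).** Our statements are in law, whereas those of [12] are almost sure. We do not treat $n/n_c\to0$ or $\alpha_2\le1/2$.

## 3 The Ornstein-Uhlenbeck Process

Put $L=\ln N$ and $\mathcal W=\{\theta:|\theta-\theta_0|\le L/\sqrt N\}$. The letters $c,C$ denote positive constants, and $O^*(x)$ means $O(L^Cx)$. A quantity is *negligible* if it is $O(e^{-N^c})$. By Assumption (A),
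$$nh\ge cN/\sqrt L,\qquad n\ge N^{3/2}\quad\text{for large }N .$$

A path is a Wiener integral whose integrand has $\theta$-derivatives bounded uniformly in $m$. By Sobolev's inequality, $\sup_\Theta(|X|+|\partial_\theta X|)$ has a Gaussian tail. Hence, with probability tending to one,
$$\max_i|Y_i|\le C\sqrt L,\qquad \max_k\sup_\Theta\big(|X_k|+|\partial_\theta X_k|\big)\le L .\tag{2}$$
On this event, the functions of $\theta$ that we estimate below, including $\ln\hat p_\theta(Y_{i-1},Y_i)$, are $N^C$-Lipschitz. A union bound over a polynomial grid therefore makes uniform any estimate that fails with probability $O(e^{-cL^2})$ at each fixed $\theta$, or pair $(\theta,\theta')$. We call this the *grid argument*.

### 3.1 The Euler-Maruyama Approximation of the OU Process

The innovations $\varepsilon_i=Y_i-aY_{i-1}$ are i.i.d. with density $\varphi=\varphi(\cdot\,;\sigma^2)$. Set
$$p_i=\varphi(\varepsilon_i),\qquad M_i=nhp_i,\qquad x_i(\theta)=Y_i-a_m(\theta)Y_{i-1},\qquad \bar p_i(\theta)=\bar p_\theta(Y_{i-1},Y_i).$$
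The contribution of one path to observation $i$ is
$$\kappa_i(\theta)=\frac{K_h(X(\theta)-x_i(\theta))}{n\,\bar p_i(\theta)} .$$
We write $\kappa_i^{(k)}$ for its value at $X_k$, and set
$$1+e_i=\sum_k\kappa_i^{(k)}=\frac{\hat p_\theta(Y_{i-1},Y_i)}{\bar p_i(\theta)},\qquad \hat w=\prod_i(1+e_i).$$
Unless otherwise stated, expectations are taken with the data fixed. If $|Y_{i-1}|,|Y_i|\le CL$, then on $\mathcal W$
$$x_i=\varepsilon_i+O^*(N^{-1/2}),\qquad \bar p_i=p_i\big(1+O^*(N^{-1/2})\big),\qquad E\kappa_i=\frac1n,\qquad 0\le\kappa_i\le \frac C{M_i}.$$
Define
$$v_i=-\dot aY_{i-1}-\frac{\dot\sigma}\sigma\varepsilon_i,\qquad \eta^2=\int_0^\Delta t^2e^{-2\theta_0t}dt-\dot\sigma^2 .$$
The Cauchy-Schwarz inequality gives $\eta^2>0$. With $\zeta$ a standard normal variable, put
$$\Gamma_i(t)=\frac{\varphi(tv_i;2+\eta^2t^2)}{M_i}=\frac{E\exp(-t^2(v_i+\eta\zeta)^2/4)}{2\sqrt\pi\,M_i}.\tag{3}$$
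The second expression shows that $\Gamma_i$ is positive definite.

**Lemma 1.** *If $|Y_{i-1}|,|Y_i|\le CL$, then uniformly for $\theta$ and $\theta'=\theta+ht$ in $\mathcal W$,*
$$nE[\kappa_i(\theta)\kappa_i(\theta')]=\Gamma_i(t)+O^*(N^{-1/2})/M_i .$$

*Proof.* Let $T=X(\theta)+h\zeta$ and $T'=X(\theta')+h\zeta'$, with $\zeta,\zeta'$ independent standard normal variables. The left side equals $(n\bar p_i(\theta'))^{-1}$ times the conditional density of $T'-T$ at $x_i(\theta')-x_i(\theta)$, given $T=x_i(\theta)$.

The Euler integrand and its $\theta$-derivatives converge at rate $1/m$ to those of $e^{-\theta(\Delta-\cdot)}$. So the conditional law of $T'-T$ is normal, with
$$\text{mean }\ ht\,\frac{\dot\sigma}{\sigma}\varepsilon_i+O^*\big(N^{-1/2}h(1+|t|)\big),\qquad\text{variance }\ h^2(2+\eta^2t^2)\big(1+O^*(N^{-1/2})\big).$$
Moreover, $x_i(\theta')-x_i(\theta)=-ht\dot aY_{i-1}+O^*(N^{-1/2}h|t|)$. The conditional density is therefore $h^{-1}\{\varphi(tv_i;2+\eta^2t^2)+O^*(N^{-1/2})\}$. □

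### 3.2 About the Observations

Set
$$S_N=(NI)^{-1/2}\sum_i\partial_\theta\ln\bar p_i(\theta_0),\qquad u=\sqrt{NI}(\theta-\theta_0)-S_N .$$

**Lemma 2.** *Under the joint law of the data and the paths:*

*(i). $S_N=\sqrt{NI}(\theta_N-\theta_0)+o_P(1)$ converges in law to $N(0,1)$. Uniformly on $\mathcal W$,*
$$\sum_i\ln(\bar p_i(\theta)/p_i)=\tfrac12S_N^2-\tfrac12u^2+o_P(1).$$

*(ii). With probability tending to one, $\sup_{\theta\notin\mathcal W}\prod_i\hat p_\theta(Y_{i-1},Y_i)/p_i\le e^{-cL^2}$.*

*Proof.* (i). Both $p$ and $\bar p$ are Gaussian autoregressive densities. Their coefficients, and the derivatives of these, differ by $O(m^{-1}+h^2)=o(N^{-1/2})$. At $\theta_0$, the two log-likelihoods thus differ by $o_P(1)$, and so do the two normalized scores. On $\mathcal W$, the second derivative of either log-likelihood is $-N(I+O_P(LN^{-1/2}))$. The claims follow from Taylor's formula, the martingale central limit theorem and Laplace's method for the exact posterior.

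(ii). The modulus of the characteristic function of $\hat p_\theta(y,\cdot)$ at frequency one does not depend on $y$. By Hoeffding's inequality and the grid argument, with probability tending to one it equals
$$e^{-h^2/2}\Big|\frac1n\sum_ke^{\mathrm iX_k(\theta)}\Big|=e^{-\sigma^2(\theta)/2}+o(N^{-1/2})$$
uniformly on $\Theta$. Since $\sigma^2(\theta)$ has a strictly negative derivative, we obtain
$$\|\hat p_\theta(y,\cdot)-p_{\theta_0}(y,\cdot)\|_1\ge c|\theta-\theta_0|\qquad\text{for all }y\text{ and all }\theta\notin\mathcal W .$$
The Hellinger affinity of these two densities is then at most $1-cL^2/N$.

Now fix such paths and integrate over the data. The square root of the product in (ii) has expectation at most $e^{-cL^2}$. Markov's inequality and the grid argument finish the proof. □

Fix $\delta\in(0,1)$. Put $d=N^{-1/4}$, and define $x_*>0$ by $\varphi(x_*)=N^{-9/10}$. We distinguish the bulk observations, the extreme observations, and the few most extreme ones:
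$$\mathcal B=\{i:|\varepsilon_i|\le x_*\},\qquad\mathcal E=\{i:|\varepsilon_i|>x_*\},\qquad\mathcal H=\{i:M_i\le\delta^{-4}\}.$$
For large $N$ we have $\mathcal H\subset\mathcal E$. Set $g=\sum_{i\in\mathcal B}(\kappa_i-1/n)$. From now on constants may depend on $\delta$, except for those written $C_0$.

**Lemma 3.** *There are sets $\mathcal G_N$ of data, of probability at least $1-C_0\delta$ for large $N$, on which the following hold.*

*(i). $\max_i|Y_i|\le C\sqrt L$ and $|S_N|\le C$. Every $|\varepsilon_i|$ is at distance more than $d$ from $x_*$. The $\varepsilon_i$ with $i\in\mathcal E$ are at mutual distances more than $2d$.*

*(ii). $\sum_{i\in\mathcal B}\kappa_i(\theta)=O^*(N^{-1/10})$, uniformly over all paths and all $\theta\in\mathcal W$.*

*(iii). $\sum_i1/p_i=(2+o(1))\sigma N\sqrt{2L}$. At least half of this sum comes from indices with $|v_i|\ge\delta\sqrt L$.*

*(iv). $\#\mathcal H\le C$, $\min_iM_i\ge c$ and $\sum_{i\notin\mathcal H}M_i^{-3/2}\le\delta$.*

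*(v). Uniformly for $\theta,\theta+ht\in\mathcal W$, we have $nE[g(\theta)g(\theta+ht)]=\sum_{i\in\mathcal B}\Gamma_i(t)+o(1)$.*

*Proof.* In (i)-(iv), expectations are over the data.

(i). The first two bounds follow from (2) and Lemma 2. The expected number of points too close to $\pm x_*$ is $O(dN^{1/10})$. The expected number of pairs in $\mathcal E$ that are too close to each other is $O(dN^{1/5})$. Both tend to zero.

(ii). By Bernstein's inequality on a grid, with probability tending to one every interval $[z-d,z+d]$ with $|z|\le x_*+d$ contains at most $CNd\varphi(z)+L^2$ innovations. Take $z=X(\theta)$. The indices $i\in\mathcal B$ with $|\varepsilon_i-z|\le d$ contribute $O^*(d+N^{-1/10})$ to the sum, because $\kappa_i\le C/M_i$. The contribution of the others is negligible.

(iii). Define $x_N\sim\sigma\sqrt{2L}$ by $\varphi(x_N)=1/N$. The probability that some $|\varepsilon_i|$ exceeds $x_N$ is $O(L^{-1/2})$. The sum restricted to $|\varepsilon_i|\le x_N$ has mean $2Nx_N$ and variance $O(N^2/\sqrt L)$, which gives the first claim.

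Given $Y_{i-1}$, the condition $|v_i|<\delta\sqrt L$ confines $\varepsilon_i$ to an interval of length $C_0\delta\sqrt L$. The corresponding part of the sum has mean at most $C_0\delta N\sqrt L$, and Markov's inequality applies.

(iv). For fixed $y>0$ and large $N$, Gaussian tail estimates give
$$E\,\#\{i:M_i\le y\}\le C_0y,\qquad E\sum_{M_i>y}M_i^{-3/2}\le\frac{C_0N}{nh\sqrt{Ly}}\le\frac{C_0}{\sqrt y}.$$
Apply Markov's inequality with $y=\delta$ and with $y=\delta^{-4}$.

(v). We work in the Hilbert space of square integrable functions of one path. Consider the elements
$$\xi_j(\theta)=\sqrt n\,(\kappa_j(\theta)-1/n)\,\mathbf 1\{|\varepsilon_j|\le x_*,\ |Y_{j-1}|\le L\},$$
which are adapted to the filtration of the data. We check the hypotheses of Lemma 5. First,
$$\|\xi_j\|^2=O^*(N^{-1/10}),\qquad E_{j-1}\|\xi_j\|^2\le \frac{Cx_*}{nh}=O^*(1/N).$$

Let $f$ be a centered element of the Hilbert space. Put $T=X(\theta)+h\zeta$ and $\tilde f(x)=E[f\mid T=x]$. On the event in the indicator, $\langle f,\xi_j\rangle=n^{-1/2}\tilde f(x_j(\theta))$.

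Suppose that $|Y_{j-1}|\le L$. Given the past, the law of $x_j(\theta)$ on $\{|\varepsilon_j|\le x_*\}$ has a density $\chi$ with respect to the law of $T$. This density equals $1+O^*(N^{-1/2})$ on an interval and vanishes on its complement, which has $T$-probability $O(N^{-9/10})$. Since $E\tilde f(T)=0$ and $E\tilde f(T)^2\le\|f\|^2$, we get
$$E_{j-1}\langle f,\xi_j\rangle^2\le\frac{2\|f\|^2}n,\qquad\|E_{j-1}\xi_j\|\le n^{-1/2}\|\chi(T)-1\|_2=O(N^{-6/5}).$$

Lemma 5 therefore applies to $\xi_j(\theta)\pm\xi_j(\theta')$. Polarization and the grid argument give, uniformly,
$$\Big\langle\sum_j\xi_j(\theta),\sum_j\xi_j(\theta')\Big\rangle=\sum_j\langle\xi_j(\theta),\xi_j(\theta')\rangle+o_P(1).$$
On the event in (i), the left side is $nE[g(\theta)g(\theta')]$. The right side is evaluated by Lemma 1, using $\sum_iM_i^{-1}=O(L)$ and $N/n\to0$. □

### 3.3 Gaussian Approximation of the Simulation Error

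In this section and the next, we fix an arbitrary sequence of data in $\mathcal G_N$. We test a nonnegative field $w$ on $\mathcal W$ with functionals
$$\Phi(w)=F\Big(\ln\int w\,d\nu_1,\dots,\ln\int w\,d\nu_\ell\Big).\tag{4}$$
Here $F$ is bounded with bounded derivatives up to order three, and $\nu_1,\dots,\nu_\ell$ are nonzero finite positive measures. We put $\Phi(w)=0$ if one of the integrals vanishes. All bounds below are uniform in the $\nu_j$.

Define the sets of paths
$$A=\{|X(\theta_0)|\le x_*\},\qquad A_i=\{|X(\theta_0)-\varepsilon_i|\le d\}\quad(i\in\mathcal E).$$
By Lemma 3 (i), the $A_i$ are disjoint subsets of $A^c$. Take a Poisson process of paths whose intensity is $n$ times the law of $X$, and let $w_i$ be the sum of $\kappa_i$ over its points in $A_i$. The fields $w_i$ are independent. Set
$$\omega=\prod_{i\in\mathcal H}w_i^\beta,\qquad\Gamma=\sum_{i\notin\mathcal H}\Gamma_i .$$
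Let $G$ be a centered stationary Gaussian process in the variable $t=(\theta-\theta_0)/h$, with covariance $\beta^2\Gamma$, independent of $\omega$.

**Proposition 1.** *With $C_0$ depending on $F$ and $\beta$,*
$$\big|E\Phi(\hat w^\beta)-E\Phi\big(\omega\,e^{G-\beta\Gamma(0)/2}\big)\big|\le C_0\delta+o(1).$$

*Proof.* *Step 1: linearization of the bulk.* Apply Lemma 5 to the independent centered vectors $(\kappa^{(k)}_i(\theta)-1/n)_{i\in\mathcal B}$, $k\le n$. By Lemma 3 (ii), their Euclidean norms are $O^*(N^{-1/10})$. The sum of their expected squared norms is $O(L)$. Moreover,
$$E\Big(\sum_{\mathcal B}f_i\kappa_i\Big)^2\le E\Big[\sum_{\mathcal B}\kappa_i\,\sum_{\mathcal B}f_i^2\kappa_i\Big]=O^*(N^{-1/10})\,\frac{\|f\|^2}n .$$
Hence $\sum_{\mathcal B}e_i^2=\sum_{\mathcal B}\Gamma_i(0)+o(1)$. Bernstein's inequality gives $\max_{\mathcal B}|e_i|=O^*(N^{-1/20})$, so $\sum_{\mathcal B}|e_i|^3=o(1)$. By the grid argument, uniformly on $\mathcal W$,
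$$\sum_{\mathcal B}\ln(1+e_i)=\sum_kg^{(k)}-\frac12\sum_{\mathcal B}\Gamma_i(0)+o_P(1).\tag{5}$$

*Step 2: separation of the extreme observations.* On the event (2), paths move by $O^*(N^{-1/2})$ over $\mathcal W$. A path outside $A_i$ therefore has $\kappa_i\le e^{-\sqrt N}$ for $i\in\mathcal E$. A path in $A^c$ satisfies the same bound for every $i\in\mathcal B$. Since $\sup|\partial_\theta X|$ has a Gaussian tail, these contributions are also negligible in expectation.

At a fixed $\theta$, the probability that no path lies within $hL^2$ of $x_i(\theta)$ is at most $e^{-cM_iL^2}$. By the grid argument, $1+e_i\ge e^{-L^4}$ for all $i$ and all $\theta\in\mathcal W$, with probability tending to one. We may therefore keep only the paths in $A_i$ in each factor $1+e_i$ with $i\in\mathcal E$. This changes $\hat w$ by a factor $1+o_P(1)$, uniformly.

Let $q=P(A^c)=O(N^{-9/10})$, and let $n'$ be the number of paths in $A^c$. Up to negligible terms, $g=-\#\mathcal B/n$ on $A^c$. Since $Eg=0$, we have $E[g\mid A]=q\,\#\mathcal B/(n(1-q))$ up to a negligible term. Put $\tilde g=g-E[g\mid A]$. Up to a negligible term,
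$$\sum_kg^{(k)}-\sum_{X_k\in A}\tilde g^{(k)}=\frac{\#\mathcal B}{n}\cdot\frac{nq-n'}{1-q}=O_P\big(N\sqrt{q/n}\big)=o_P(1).$$
Since $qN^2/n\to0$, Lemma 3 (v) also gives, uniformly,
$$(n-n')\,E[\tilde g(\theta)\tilde g(\theta+ht)\mid A]=\sum_{\mathcal B}\Gamma_i(t)+o_P(1).$$

*Step 3: replacement of the bulk.* Condition on the paths in $A^c$. The remaining paths are i.i.d. We have $\sup|\tilde g|=O^*(N^{-1/10})$ and $E[\tilde g^2\mid A]=O^*(1/n)$.

Replace the $\tilde g^{(k)}$, one at a time, by independent centered Gaussian fields with the same covariance. Apply Lemma 6 (i) to $e^{\beta\tilde g^{(k)}}$, absorbing all other factors in the measures $\nu_j$. Each replacement costs $O^*(N^{-1/10}/n)$, so the total cost tends to zero.

By Lemma 6 (ii), we may then change the covariance of the resulting Gaussian field to $\sum_{\mathcal B}\Gamma_i$. This field is independent of the paths in $A^c$.

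*Step 4: replacement of $\mathcal E\setminus\mathcal H$.* The binomial law of $n'$ is within total variation distance $q$ of the Poisson law with mean $nq$ (see [2]). We may thus replace the factors with $i\in\mathcal E$ by the independent fields $w_i$.

Let $i\in\mathcal E\setminus\mathcal H$ and $e=w_i-1$. The mean of $e$ is negligible, and its covariance is given by Lemma 1. Its cumulant of order $k\ge2$ is at most $(C_0/M_i)^{k-1}$, so $E|e|^k=O(M_i^{-k/2})$ for each fixed $k\ge2$. For $e\ge-1$ we have
$$\big|(1+e)^\beta-1-\beta e-\tfrac12\beta(\beta-1)e^2\big|\le C_0(|e|^3+|e|^{3+\beta}).$$
Consequently, $w_i^\beta-1$ has mean $\frac12\beta(\beta-1)\Gamma_i(0)$, second moments $\beta^2\Gamma_i$ and third absolute moment zero, all up to an error
$$C_0M_i^{-3/2}+O^*(N^{-1/2})/M_i .$$
The same is true of $\exp(G_i-\beta\Gamma_i(0)/2)-1$, where $G_i$ is centered Gaussian with covariance $\beta^2\Gamma_i$.

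Exchange these factors one at a time, using Lemma 6 (i). By Lemma 3 (iv), the total cost is at most $C_0\delta+o(1)$. Together with (5), this proves the proposition. □

### 3.4 Study of the Gaussian Model

Put $V=\beta^2\Gamma(0)$ and $r=\Gamma/\Gamma(0)$. By (1), (3) and Lemma 3 (iii)-(iv),
$$\frac{2\ln(1/(h\sqrt N))}{V}\longrightarrow\frac\lambda{\beta^2}.\tag{6}$$
This relation is the origin of the constant in $n_c$. Formula (3) also gives
$$0\le r(t)\le C/|t|,\qquad|r(t)-r(t')|\le C\sqrt L\,|t-t'| .\tag{7}$$
If $\lambda<\infty$, the indices with $|v_i|\ge\delta\sqrt L$ carry at least a third of $\Gamma(0)$. Since $(v_i+\eta\zeta)^2\ge v_i^2$ with probability at least $1/2$, we have in this case
$$1-r(t)\ge c\min\{1,Lt^2\}.\tag{8}$$

Divide the $t$-axis into *blocks* separated by *corridors*. A block consists of $D=\lceil e^{\sqrt L}\rceil$ cells of length $L^{-2}$, so its length is $\Lambda=D/L^2$. A corridor has length $\sqrt\Lambda$. Let $J$ be the number of blocks per unit length of $u$. Then $\ln J\sim\ln(1/(h\sqrt N))$.

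Let $G_1,\dots,G_D$ be the values of $G$ at the left ends of the cells of one block, and let $r_{kl}$ be their correlations. For $b>0$, set
$$\Xi=\sum_{k=1}^De^{G_k},\qquad\psi(\tau)=J\,E\big[1-e^{-\tau\Xi/b}\big].$$

**Lemma 4.** *One can choose $b$, with $|\ln b|\le CL$, so that*
$$\psi(\tau)\to\tau^s\quad(\tau>0),\qquad\psi(\tau)\le C\tau^{s/2}+N^{-c}\quad(0<\tau\le1).$$
*If $s<1$, then also*
$$J\,E\Big[e^{-\Xi/b}\sum_{k,l}(1-r_{kl})\,e^{G_k+G_l}/b^2\Big]\to0 .\tag{9}$$

*Proof.* *The case $\lambda>\beta^2$.* Take $b=JE\Xi$, so that $\psi(\tau)\le\tau$. Choose $1<\kappa<\min\{2,\lambda/\beta^2\}$. By Jensen's inequality and (6),
$$\tau-\psi(\tau)\le\tau^\kappa JE(\Xi/b)^\kappa\le\tau^\kappa\exp\{(\kappa-1)(\kappa V/2-\ln J)\}\to0 .$$

*The case $\lambda\le\beta^2$.* Now $V$ is of order $L$, $\ln J=s^2V/2+o(V)$ and $\ln D=o(V)$. Define $b$ by $\psi(1)=1$. For every $b'>0$,
$$JE\min\{1,\Xi/b'\}\le JD\,E(e^{G_1}/b')^s=\exp\{s^2V-s\ln b'+o(V)\}.\tag{10}$$
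On the other hand, $JP(G_1>(s-\epsilon)V)\to\infty$ for $0<\epsilon<s$. Hence $\ln b=sV+o(V)$.

Let $\tau$ range over a bounded interval $(0,\tau_0]$. Put $y_k=\tau e^{G_k}/b$ and $y=\sum_ky_k$, and define
$$\psi_1=\tau\psi'=JE[ye^{-y}],\qquad\psi_2=-\tau^2\psi''=JE[y^2e^{-y}].$$
Gaussian integration by parts gives
$$JE\Big[e^{-y}\sum_k\frac{G_k}Vy_k\Big]=\psi_1-JE\Big[e^{-y}\sum_{k,l}r_{kl}\,y_ky_l\Big].\tag{11}$$
We show that, up to small errors, $G_k/V$ may be replaced by $s$ and $r_{kl}$ by $1$.

Fix $0<\epsilon<s$. Exponential Chebyshev bounds give
$$J\sum_kE\big[(1+|G_k|/V)\,y_k;\ G_k<(s-\epsilon)V\big]\le e^{-V(\epsilon(1-s)+\epsilon^2/2)+o(V)},\tag{12}$$
$$J\sum_kE\big[1+|G_k|/V;\ G_k>(s+\epsilon)V\big]\le e^{-s\epsilon V+o(V)} .$$
Since $y_ke^{-y}\le1$, the left side of (11) differs from $s\psi_1$ by at most $\epsilon\psi_1+e^{-cV}$.

Next consider the pairs with $r_{kl}\le1-\epsilon$. Choose $\epsilon'\in(0,s)$ such that $(s-\epsilon')^2/(2-\epsilon)>s^2/2$. The terms in which $G_k$ or $G_l$ is below $(s-\epsilon')V$ are bounded by (12) with $\epsilon'$ in place of $\epsilon$, because $ye^{-y}\le1$. For the other terms, $y_ky_le^{-y}\le1$ and
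$$JD^2\,P\big(G_k+G_l\ge2(s-\epsilon')V\big)\le JD^2e^{-(s-\epsilon')^2V/(2-\epsilon)}\le e^{-cV}.$$
Therefore
$$0\le JE\Big[e^{-y}\sum_{k,l}(1-r_{kl})y_ky_l\Big]\le\epsilon\psi_2+e^{-cV}.\tag{13}$$
Since $\psi_2(1)\le C\psi(1)=C$ and $\epsilon$ is arbitrary, this proves (9).

Equations (11) and (13) give $|\psi_2-(1-s)\psi_1|\le\epsilon(\psi_1+\psi_2)+2e^{-cV}$. As $\tau\psi_1'=\psi_1-\psi_2$, for small $\epsilon$ we obtain
$$|\tau\psi_1'-s\psi_1|\le4\epsilon\psi_1+4e^{-cV}\qquad(0<\tau\le\tau_0).$$
By concavity, $\psi_1(1)\le\psi(1)=1$. Gronwall's lemma in the variable $\ln\tau$ now yields $\psi_1(\tau)\le\tau^{s/2}+Ce^{-cV}$ for $\tau\le1$. Since $\epsilon$ is arbitrary, it also yields $\psi_1(\tau)=\psi_1(1)\tau^s+o(1)$, locally uniformly.

Finally, (10) shows that $\psi(e^{-V})\le e^{-cV}$. Integrating $\psi_1(\tau)/\tau$ from $e^{-V}$ gives the required bound on $\psi$, together with $\psi(\tau)=\psi_1(1)\tau^s/s+o(1)$. The normalization $\psi(1)=1$ forces $\psi_1(1)\to s$. □

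Let $\mathcal A$ be the class of positive functions of polynomial growth whose logarithm is Lipschitz.

**Proposition 2.** *There are constants $b_N$ with $|\ln b_N|\le CL$ such that every subsequence has a further subsequence along which, jointly in law for any finite family of $f\in\mathcal A$,*
$$\frac1{b_N}\int_{\mathcal W}f(u)\,e^{-\beta u^2/2}\,\omega\,e^G\,du\longrightarrow\nu(f).$$
*Here $\nu$ is a random measure such that, for some $c>0$,*
$$Ee^{-\nu(f)}=\exp\Big\{-c\int\big(f(u)e^{-\beta u^2/2}\big)^sdu\Big\}.\tag{14}$$

*Proof.* *Step 1: independent blocks.* If the origin of the blocks is chosen uniformly over one period, the corridors carry an expected fraction at most $\Lambda^{-1/2}$ of each integral. So there is a deterministic origin for which we may delete them.

Replace $G$ by a field $G'$ that is constant on cells, independent across blocks, and distributed as $(G_1,\dots,G_D)$ on each block. By (7), the covariance changes by at most $CV(L^{-3/2}+\Lambda^{-1/2})\to0$. Lemma 6 (ii) therefore justifies this replacement. The two blocks cut by the ends of $\mathcal W$ have weight $e^{-cL^2}$ and may be ignored.

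Let $u_j$ be a point of block $j$, and put $c_j=f(u_j)e^{-\beta u_j^2/2}$. Let $\Xi_j$ be the copy of $\Xi$ on that block. Let $\bar\omega_j$ be the average of $\omega$ over the block, weighted by $e^{G'}$. After normalization, the integral is
$$(1+o(1))\sum_jc_j\,(\Xi_j/b)\,\bar\omega_j .\tag{15}$$
There are $O(JL)$ blocks. By independence and Lemma 4,
$$E\exp\Big(-\sum_jc_j\Xi_j/b\Big)=\prod_j\Big(1-\frac{\psi(c_j)}J\Big)\to\exp\Big\{-\int(fe^{-\beta u^2/2})^sdu\Big\}.\tag{16}$$
The same computation shows that the blocks with $|u_j|>R$ contribute little in probability when $R$ is large.

*Step 2: the field $\omega$.* Pass to a subsequence along which $\#\mathcal H$ is constant and each $M_i$, $i\in\mathcal H$, has a limit $M_i^\infty\in(0,\infty)$. The field $\omega$ has three properties.

(a) Each moment of $\omega(t)$ is bounded uniformly in $t$ and $N$. This follows from the cumulant bounds for the $w_i$.

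(b) At any finite number of deterministic points in distinct blocks, the values of $\omega$ converge jointly to i.i.d. copies of a strictly positive variable $\omega_\infty$.

To see this, note that
$$-\ln Ee^{-zw_i(t)}\to M_i^\infty\int\big(1-e^{-z\varphi(x;1)/M_i^\infty}\big)dx ,$$
and that the limit law has no atom at zero. By the Poisson formula, the logarithm of the joint Laplace transform at points $\theta_l$ differs from the sum of the marginal ones by at most
$$\sum_{l<l'}z_lz_{l'}\,nE[\kappa_i(\theta_l)\kappa_i(\theta_{l'})].$$
This tends to zero by Lemma 1.

(c) If $\lambda<\infty$ and $r(t-t')\to1$, then $E|\omega(t)-\omega(t')|\to0$.

Indeed, Lemma 1 and (3) give $E(w_i(t)-w_i(t'))^2\le C\min\{1,L(t-t')^2\}+o(1)$. Now use (8) and the moment bounds.

*Step 3: the case $s=1$.* By (16), $\sum_jc_j\Xi_j/b$ converges in probability to $\int fe^{-\beta u^2/2}du$. Its largest term tends to zero, because
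$$JE(1-e^{-\Xi/b})^2=2\psi(1)-\psi(2)\to0 .$$
Condition on $G'$. By (a) and (b), $E\bar\omega_j\to E\omega_\infty$, the variances of the $\bar\omega_j$ are bounded, and their covariances for distinct blocks tend to zero, all uniformly. So the conditional variance of the sum in (15) tends to zero in probability. This gives (14) with $c=E\omega_\infty$.

*Step 4: the case $s<1$.* Since $\psi(\tau)\to\tau^s$, the continuity theorem for Laplace transforms gives $JP(\Xi/b>x)\to c'x^{-s}$. Thus, on $[-R,R]\times[\epsilon,\infty)$, the points $(u_j,\Xi_j/b)$ converge to a Poisson process with intensity $c's\,du\,x^{-1-s}dx$. The smaller points contribute little to (15), by (a) and
$$JE[\Xi/b;\ \Xi/b<\epsilon]\le C\epsilon\,\psi(1/\epsilon)\to C\epsilon^{1-s}.$$

The number of remaining blocks is tight, and so are their values of $\Xi_j/b$. By (9), two independent points drawn from such a block with weight $e^{G'}$ satisfy $r(t-t')\to1$ in probability. By (c), we may therefore replace $\bar\omega_j$ with $\omega(t_j)$, where $t_j$ is one such point.

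The $t_j$ are independent of $\omega$. By (b), the values $\omega(t_j)$ become i.i.d. marks with the law of $\omega_\infty$. The Laplace functional of the marked Poisson process gives (14) with $c=E\omega_\infty^s$.

In both cases the argument applies to a finite family of functions simultaneously. □

### 3.5 Proof of Theorem 1

Normalizing the measure $\nu$ in (14) gives $P$, whatever the constant $c$. For $s=1$ this is immediate. For $s<1$, the atoms of $\nu$ and their masses form a Poisson process with intensity proportional to $e^{-s\beta u^2/2}du\;x^{-1-s}dx$, which is the construction in Section 2.1 (v).

For $f\in\mathcal A$, set
$$Z_N(f)=\int_{\mathcal W}f(u)\,e^{-\beta u^2/2}\,\hat w^\beta\,du .$$
Take a test function of class $C^3$, bounded with its derivatives, of finitely many variables $\ln(Z_N(f_j)/Z_N(1))$. It is a functional of the form (4). By Propositions 1 and 2, its conditional expectation given the data differs from its expectation at $(\ln\int f_j\,dP)_j$ by at most $C_0\delta+o(1)$.

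This bound is uniform over $\mathcal G_N$, because the sequence of data was arbitrary and the limit does not depend on the subsequence. Since $\delta$ is arbitrary, the conditional law of $(Z_N(f_j)/Z_N(1))_j$ converges in probability to the law of $(\int f_j\,dP)_j$. That law does not depend on the data, so the convergence holds jointly with $S_N$, with independent limits.

Applying the same two propositions to a smooth cutoff of $\ln Z_N(1)+L^{3/2}$ shows that $Z_N(1)\ge e^{-2L^{3/2}}$ with probability tending to one. By Lemma 2 (ii), the complement of $\mathcal W$ then contributes $o_P(1)$ to every posterior moment of $u$.

On $\mathcal W$, Lemma 2 (i) and the continuity of $\pi(\theta)$ and $\mu_\theta(Y_0)$ show that the posterior density is proportional to $e^{-\beta u^2/2}\hat w^\beta(1+o_P(1))$, uniformly. Hence
$$\int f(u)\,d\hat\Pi_{N,\beta}=Z_N(f)/Z_N(1)+o_P(1)\qquad(f\in\mathcal A).$$

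The class $\mathcal A$ contains $1+f$ for every nonnegative bounded Lipschitz $f$, which gives convergence in the weak topology. It also contains $(1+u^2)^k$ for every $k$. All moments are therefore tight, and the convergence extends to continuous functions of polynomial growth. Finally, $u$ and $\sqrt{NI}(\theta-\theta_N)$ differ by a shift that is $o_P(1)$, by Lemma 2 (i). □

## 4 Appendix

### 4.1 Sums of Nearly Orthogonal Vectors

**Lemma 5.** *Let $\xi_1,\dots,\xi_J$ be an adapted sequence in a separable Hilbert space. Let $\gamma=N^{-c}$ and $1\le B=O^*(1)$. Suppose that, for all $j$ and $f$,*
$$\|\xi_j\|\le\gamma,\qquad\|E_{j-1}\xi_j\|\le\frac\gamma J,\qquad E_{j-1}\|\xi_j\|^2\le\frac BJ,\qquad E_{j-1}\langle f,\xi_j\rangle^2\le\frac{\gamma^2\|f\|^2}J .$$
*Then, outside an event of negligible probability, the three quantities*
$$\Big\|\sum_j\xi_j\Big\|^2,\qquad\sum_j\|\xi_j\|^2,\qquad\sum_jE_{j-1}\|\xi_j\|^2$$
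*differ by at most $2\sqrt\gamma$.*

*Proof.* We use Freedman's inequality [9]. If a martingale starts at zero, has increments bounded by $b$ and has total conditional variance at most $v$, then its maximal modulus exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx)\}$.

Put $T_j=\sum_{l\le j}\xi_l$, and write
$$\|T_j\|^2=\sum_{l\le j}E_{l-1}\|\xi_l\|^2+\sum_{l\le j}\big(\|\xi_l\|^2-E_{l-1}\|\xi_l\|^2\big)+2\sum_{l\le j}\langle T_{l-1},\xi_l\rangle .$$
The second sum is a martingale with increments at most $\gamma^2$ and total conditional variance at most $\gamma^2B$.

Stop the last term when $\|T_j\|^2$ first exceeds $B+1$. Its increments and its total drift are then $O(\gamma\sqrt B)$, and its total conditional variance is $O(\gamma^2B)$.

By Freedman's inequality, both terms stay below $\sqrt\gamma$ in modulus, except with negligible probability. On this event $\|T_j\|^2\le B+2\sqrt\gamma$ up to and including the stopping time. Hence the stopping never occurs. □

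### 4.2 Comparison of Random Weights

**Lemma 6.** *Let $\Phi$ be as in (4). The constant $C_F$ below depends only on $F$.*

*(i). Let $1+e$ and $1+e'$ be nonnegative measurable random fields. Suppose that, for all $\theta$ and $\theta'$,*
$$|Ee(\theta)-Ee'(\theta)|+|Ee(\theta)e(\theta')-Ee'(\theta)e'(\theta')|+E|e(\theta)|^3+E|e'(\theta)|^3\le\gamma .$$
*Then $|E\Phi(1+e)-E\Phi(1+e')|\le C_F\gamma$.*

*(ii). Let $G,G'$ be centered measurable Gaussian fields with bounded variances, whose covariances differ by at most $\gamma$. Then $|E\Phi(e^G)-E\Phi(e^{G'})|\le C_F\gamma$.*

*Proof.* (i). Let $y_j$ be the average of $e$ under the normalized measure $\nu_j$, and let $z_j$ be the logarithm of the total mass of $\nu_j$. Then
$$\Phi(1+e)=F\big((z_j+\ln(1+y_j))_j\big).$$
As a function of $y$, this differs from its second-order Taylor polynomial at zero by at most $C_F|y|^3$. For $|y|\le1/2$ this is Taylor's formula. For $|y|>1/2$ it holds because $F$ and the coefficients of the polynomial are bounded.

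By Fubini's theorem, the expectations of the polynomial for $e$ and for $e'$ differ by at most $C_F\gamma$. By Jensen's inequality, $E|y_j|^3\le\gamma$.

(ii). Write each field as a sum of $k$ independent copies of itself, each divided by $\sqrt k$. Exchange the copies one at a time using (i). The total cost is at most $C_F\gamma+O(k^{-1/2})$. Let $k\to\infty$. □
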